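\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Cascade forms for balanced super-linearizations with several visible observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A super-linearization of a polynomial system is balanced if no observable has higher degree than the vector field. For systems with one visible observable and an equilibrium at the origin, balance is known to exclude nonlinear feedback. We ask when this remains true with several visible observables. We show that a linear change of variables brings every balanced quadratic system with $r$ visible observables to a cascade of at most $r+1$ linear blocks, and that no fixed number of blocks suffices for all $r$. The conclusion fails for balanced cubic systems, and for quadratic systems with cubic observables: in each class, we exhibit a system with two visible observables that has no proper autonomous subsystem in any linear coordinates.
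\end{abstract}

\section{Introduction}

The methods of Koopman~\cite{koopman} and Carleman~\cite{carleman} represent a nonlinear system by a linear one whose state is a list of functions, called observables. When finitely many observables, appended to the state, are enough, one speaks of a super-linearization. Since such a model is exact, its existence constrains the system. We study here how it constrains the feedback loops of
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x),\qquad x\in\R^n,
\end{equation}
where $f$ and $g$ are polynomial.

Our starting point is a theorem of Belabbas~\cite{canonical} on \emph{balanced} systems, whose observables can be chosen of degree at most $\deg f$. If such a system has a single \emph{visible} observable (one that appears in $f$) and $f(0)=0$, then it consists of two linear systems, one driving the other through a polynomial. It is asserted in~\cite{canonical}, without proof, that this form extends to several visible observables. Consider, however, the system
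\begin{equation}\label{eq:ex}
\begin{cases}
\dot x_1=-x_1+x_3x_4-x_2x_5+u\\
\dot x_2=-x_2+x_4^2\\
\dot x_3=-x_3+x_4x_5\\
\dot x_4=-x_4\\
\dot x_5=-x_5.
\end{cases}
\end{equation}
Each of its three nonlinear terms obeys $\dot w=-2w$, so it is balanced. Three of its features are worth noting:
\begin{enumerate}
\item The nonlinearity both depends on and affects $x_2$ and $x_3$, so the system does not have the form of~\cite{canonical}.
\item The degree of the observables stays at two because the cubic terms in the derivative of $x_3x_4-x_2x_5$ cancel.
\item There is still no nonlinear feedback: $(x_4,x_5)$ drives $(x_2,x_3)$, and these drive $x_1$. The system is a cascade of three linear blocks.
\end{enumerate}
This raises the question we answer: \emph{for which degrees and numbers of visible observables can such cancellations hide a nonlinear feedback loop?}

Our main result is that they never can in degree two. Every system with an exact linear model made of the state and of quadratic observables is a cascade in suitable linear coordinates, whatever its dimension and its number of observables. The key fact is that the Jacobians of the observables form one half of a Jordan pair of matrices on which the trace vanishes. In degree three, two visible observables already suffice to put the whole state in one feedback loop.

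The closest structural results concern a single visible observable. Besides~\cite{canonical}, these are the work of Ko and Belabbas~\cite{ko} on monomial observables and that of Yin and Chen~\cite{yin} on embeddings with one observable in total. Belabbas and Chen~\cite{chen} allow several visible observables and give a sufficient condition for super-linearization, under which nested structures occur. We obtain a necessary condition.

When $f$ is homogeneous of degree at least two and $g=0$, balance means that $\frac{\partial f}{\partial x}f=0$. The map $x+f(x)$ is then a quasi-translation, a notion going back to Gordan and Noether~\cite{gn}; see de Bondt~\cite{debondt}. In degree two, such an $f$ is the squaring map of a Jacobi--Jordan algebra, which is nilpotent by a theorem of Albert~\cite[Lemma~2.5]{bf}. The existence of a cascade form is therefore known for homogeneous quadratic $f$, and the quadratic part of~\eqref{eq:ex} comes from the algebra in~\cite[Prop.~4.1]{bf}. The difficulty in general is that the linear part of $f$ can close a loop around a triangular nonlinearity. We will see that it does so in some systems with cubic observables.

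\section{Preliminaries}

We write $(f,g)$ for~\eqref{eq:sys}. The Jacobian of a map $\psi$ at $y$ is $d\psi(y)$, and $\cL_f\psi:=d\psi\, f$, so that $\cL_f$ acts entry by entry on vector-valued maps. Vectors are identified with constant vector fields, and $e_1,\ldots,e_n$ is the standard basis. The \emph{nonlinear part} of a polynomial is the sum of its terms of degree at least two. If the entries of $p$ are quadratic forms, then $dp(x)$ is linear in $x$ and $dp(x)y=dp(y)x$.

For a matrix $A$ and a subspace $U$, we let
\[
\langle A\,|\,U\rangle:=U+AU+\cdots+A^{n-1}U=\sum_{t\in\R}e^{tA}U.
\]
A finite-dimensional space of polynomials that is invariant under $\cL_{Ax}$ is also invariant under $\psi\mapsto\psi\circ e^{tA}$, since this map is the exponential of $t\cL_{Ax}$.

We need one classical fact, which follows from Cartan's criterion and Lie's theorem~\cite[\S4.3 and \S4.1]{humphreys}:
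\begin{quote}
(CL) If $\fg$ is a Lie algebra of real square matrices and $\tr(ST)=0$ for all $S,T\in\fg$, then the elements of $\fg$ are simultaneously upper triangular in some complex basis.
\end{quote}

\section{Statement of the main results}

We use the terminology of~\cite{visible,canonical}.

\begin{definition}[Super-linearization]\label{def:sl}
A super-linearization of $(f,g)$ consists of observables $p:\R^n\to\R^m$ and a system $\dot z=A_\ell z+B_\ell u+D_\ell$ on $\R^{n+m}$ with the following property. For every $x_0$ and every control, the first $n$ entries of the solution starting at $\iota(x_0):=(x_0,p(x_0))$ form the solution of~\eqref{eq:sys} starting at $x_0$. An observable is \emph{visible} if it occurs in the first $n$ equations, and \emph{hidden} otherwise.
\end{definition}

Let $r$ be the dimension of the span of the nonlinear parts of the entries of $f$. This is the least possible number of visible observables (see~\cite{visible} and Lemma~\ref{lem:obs} below), and we say that the system \emph{has $r$ visible observables}. When this number is attained, the nonlinear parts of the visible observables form a basis of that span, so their highest degree is $\deg f$. The notion of balance in~\cite{canonical} thus reads as follows.

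\begin{definition}[Balanced system]
A polynomial system $(f,g)$ with $\deg f\geq2$ is \emph{balanced} if it has a super-linearization whose observables are polynomials of degree at most $\deg f$.
\end{definition}

\begin{definition}[Cascade]
A polynomial vector field $f$ is a \emph{cascade with $k$ blocks} if, after a linear change of variables and a partition $x'=(x_1',\ldots,x_k')$ into nonempty blocks, $\dot x=f(x)$ becomes
\begin{equation}\label{eq:cascade}
\dot x_i'=\sum_{j\geq i}A'_{ij}x_j'+P_i(x'_{i+1},\ldots,x'_k)+D_i',\qquad 1\leq i\leq k,
\end{equation}
where the $P_i$ have no constant or linear terms and $P_k=0$. We call $f$ \emph{indecomposable} if there are no linear coordinates $(x_1',x_2')$, with both blocks nonempty, in which $\dot x_2'$ depends only on $x_2'$.
\end{definition}

Write $f=D+Ax+P(x)$, where $P$ is the nonlinear part. Then $f$ is a cascade with $k$ blocks exactly when there are subspaces $\R^n=F_0\supsetneq\cdots\supsetneq F_k=0$ with
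\begin{equation}\label{eq:flag}
AF_j\subseteq F_j\quad\mbox{and}\quad dP(y)F_{j-1}\subseteq F_j\qquad\mbox{for all }y\mbox{ and }1\leq j\leq k.
\end{equation}
Here $F_j$ is the subspace on which the last $j$ blocks vanish. Likewise, $f$ is indecomposable exactly when $0$ and $\R^n$ are the only subspaces invariant under all the matrices $df(y)$. A nonlinear cascade is never indecomposable.

The main theorem of~\cite{canonical} gives the following.

\begin{theorem}[Belabbas~\cite{canonical}]\label{th:one}
If $(f,g)$ is balanced, has one visible observable and $f(0)=0$, then $f$ is a cascade with two blocks.
\end{theorem}

For a vector field $f=D+Ax+Q(x)$ of degree two, with $Q$ homogeneous, set $V_0:=\R^n$ and
\begin{equation}\label{eq:V}
U_j:=\Span\{dQ(y)v : y\in\R^n,\ v\in V_{j-1}\},\qquad V_j:=\langle A\,|\,U_j\rangle .
\end{equation}
These subspaces are computed from $f$ by linear algebra. Our main result is the following.

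\begin{theorem}\label{th:main}
Let $(f,g)$ be a balanced system with $\deg f=2$ and $r$ visible observables. Then $V_{r+1}=0$. If $k\leq r+1$ is the least index with $V_k=0$, then $f$ is a cascade with $k$ blocks, and not with fewer. The coordinates in~\eqref{eq:cascade} can be chosen so that the control enters only the equation for $x_1'$.
\end{theorem}

The next result shows that the number of blocks is unbounded, and that degree two cannot be replaced by degree three, even for the observables alone.

\begin{theorem}\label{th:sharp}
There exist systems with $g=0$ and $f(0)=0$ of each of the following kinds:
\begin{enumerate}
\item for each $k\geq2$, a balanced quadratic system with $2^{k-1}-1$ visible observables that requires $k$ blocks;
\item an indecomposable balanced cubic system on $\R^4$ with two visible observables;
\item for each $n\geq5$, an indecomposable quadratic system on $\R^n$ with two visible observables that is super-linearized by observables of degree at most three.
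\end{enumerate}
\end{theorem}

Together, Theorems~\ref{th:one}--\ref{th:sharp} answer the question of the introduction.

\begin{corollary}
Let $r\geq1$ and $d\geq2$. The balanced systems with $f(0)=0$, degree at most $d$ and at most $r$ visible observables are all cascades, in every dimension, if and only if $r=1$ or $d=2$.
\end{corollary}

For two visible observables, the two-block form can be recovered when they are homogeneous and do not share too large a factor.

\begin{theorem}\label{th:two}
Let $(f,g)$ be balanced with two visible observables, where $f=Ax+b_1p_1+b_2p_2$ and $p_1,p_2$ are homogeneous of degree $d$. Write $p_i=ha_i$ with $a_1,a_2$ coprime. There are linear coordinates $(x_1',x_2')$, with both blocks nonempty, such that $x_2'$ obeys an uncontrolled linear equation of its own and $a_1,a_2$ depend only on $x_2'$.

If $\deg h\leq d/2$, then $h$ also depends only on $x_2'$, so $f$ is a cascade with two blocks. For each value of $\deg h$ with $d/2<\deg h<d$, some such $f$ is not a cascade.
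\end{theorem}

When $d=2$, the condition $\deg h\leq d/2$ always holds. Hence, among balanced quadratic systems with $f(0)=0$, it takes three visible observables to force a third block, as in~\eqref{eq:ex}.

Finally, the proof of Theorem~\ref{th:main} applies to groups of maps, and in particular to the iterates of an invertible discrete-time system. For related results, see~\cite{cd} on quadratic flows in the plane and~\cite{jurkiewicz} on the linearization of reductive group actions of low degree.

\begin{theorem}\label{th:group}
Let $\Gamma$ be a group of polynomial automorphisms of $\R^n$, all of degree at most two. There are linear coordinates $(x_1',\ldots,x_k')$ in which the $i$th block of every $\gamma\in\Gamma$ is an affine function of $x_i',\ldots,x_k'$ plus a quadratic function of $x_{i+1}',\ldots,x_k'$.
\end{theorem}

\section{Proof of the main results}

We first express super-linearization in terms of $f$ and $g$ alone. Let $\cO$ be the span of $1$ and of the entries of $\cL_f^jx$, $j\geq0$. This space is invariant under $\cL_f$ and contains all affine functions. The following is a version of the standard link between polynomial flows and locally finite derivations~\cite{bm,cz}.

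\begin{lemma}\label{lem:obs}
Let $\delta\geq2$. The system $(f,g)$ has a super-linearization with polynomial observables of degree at most $\delta$ if and only if every $\psi\in\cO$ has degree at most $\delta$ and $\cL_g\psi$ is constant. In this case $g$ is a constant vector $B$, and the super-linearization can be taken with exactly $r$ visible observables.
\end{lemma}

\begin{proof}
Take a constant control $u$ and differentiate the solutions in Definition~\ref{def:sl} $j\geq1$ times at $t=0$. With $\Pi$ the projection onto the first $n$ entries, we get
\[
(\cL_f+u\cL_g)^jx=\Pi\big(A_\ell^j\iota(x)+A_\ell^{j-1}D_\ell\big)+uc_j,\qquad c_j:=\Pi A_\ell^{j-1}B_\ell .
\]
Setting $u=0$ gives the degree bound. It also shows that $(\cL_f+u\cL_g)^jx=\cL_f^jx+uc_j$, which holds for $j=0$ with $c_0=0$. Applying $\cL_f+u\cL_g$ to this identity yields $\cL_g\cL_f^jx=c_{j+1}$. In particular, $g=c_1$.

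Conversely, let $p$ be a basis of the elements of $\cO$ without constant or linear terms, chosen to begin with a basis of the span of the nonlinear parts of the entries of $f$. Then $\cL_f\iota$ is an affine function of $\iota$ and $\cL_g\iota$ is constant. Hence $\iota(x(t))$ solves an affine control system, in which exactly $r$ observables are visible.
\end{proof}

Let $W$ be a vector space of quadratic forms on $\R^n$. Denote by $\cN(W)$ the space of vector fields $R$ whose entries belong to $W$ and which satisfy $\cL_R\psi=0$ for all $\psi\in W$. Set
\[
\cJ(W):=\{dR(y) : R\in\cN(W),\ y\in\R^n\}.
\]
Theorems~\ref{th:main} and~\ref{th:group} rest on the next proposition.

\begin{proposition}\label{prop:nil}
Every product of $n$ matrices in $\cJ(W)$ is zero. Moreover, if $L$ is an invertible matrix such that $\psi\circ L\in W$ for all $\psi\in W$, then $L\cJ(W)L^{-1}=\cJ(W)$.
\end{proposition}

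Its proof uses a lemma on rectangular matrices. In the language of~\cite{loos}, the spaces $\cX$ and $\cK$ below form a Jordan pair, and the Lie algebra we attach to them follows the Tits--Kantor--Koecher construction~\cite{koecher}. No result from that theory is needed.

\begin{lemma}\label{lem:pair}
Let $\cX$ be a subspace of $\R^{m\times n}$, and let
\[
\cK:=\{K\in\R^{n\times m} : XKX\in\cX\mbox{ and }\tr(KX)=0\mbox{ for all }X\in\cX\}.
\]
Then $K_1X_1K_2X_2\cdots K_nX_n=0$ for all $K_i\in\cK$ and $X_i\in\cX$.
\end{lemma}

\begin{proof}
The set $\cK$ is a subspace. Polarizing its first defining condition gives
\begin{equation}\label{eq:XKY}
\{X,K,Y\}:=XKY+YKX\in\cX\qquad\mbox{for }X,Y\in\cX,\ K\in\cK.
\end{equation}
We claim that the same holds with the two spaces exchanged. Expanding the products, one finds
\begin{align*}
2X(KYK)X&=\{X,K,\{X,K,Y\}\}-\{XKX,K,Y\},\\
2\tr\big((KYK)X\big)&=\tr\big(K\{X,K,Y\}\big).
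\end{align*}
By~\eqref{eq:XKY}, the first right-hand side belongs to $\cX$ and the second vanishes. Thus $KYK\in\cK$, and polarizing in $K$ gives
\begin{equation}\label{eq:KXL}
KYK'+K'YK\in\cK\qquad\mbox{for }K,K'\in\cK,\ Y\in\cX.
\end{equation}

Now introduce the square matrices of size $n+m$
\[
\hat K:=\begin{bmatrix}0&K\\0&0\end{bmatrix},\qquad
\hat X:=\begin{bmatrix}0&0\\X&0\end{bmatrix},\qquad
[\hat K,\hat X]=\begin{bmatrix}KX&0\\0&-XK\end{bmatrix},
\]
and let $\fg_+$, $\fg_-$ and $\fg_0$ be their respective spans, for $K\in\cK$ and $X\in\cX$. We have
\[
[[\hat K,\hat X],\hat Y]=\begin{bmatrix}0&0\\-\{X,K,Y\}&0\end{bmatrix},\qquad
[[\hat K,\hat X],\hat K']=\begin{bmatrix}0&KXK'+K'XK\\0&0\end{bmatrix}.
\]
Hence $[\fg_0,\fg_\pm]\subseteq\fg_\pm$ by~\eqref{eq:XKY} and~\eqref{eq:KXL}. The Jacobi identity then gives $[\fg_0,\fg_0]\subseteq\fg_0$. Since $\fg_+$ and $\fg_-$ are abelian, $\fg:=\fg_-+\fg_0+\fg_+$ is a Lie algebra.

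We check that $\tr(ST)$ vanishes on $\fg$. It vanishes on $\fg_+\times\fg_+$, $\fg_-\times\fg_-$ and $\fg_0\times\fg_\pm$ because these products have zero diagonal blocks. It vanishes on $\fg_+\times\fg_-$ by the definition of $\cK$. Finally, for $S\in\fg_0$,
\[
\tr\big(S[\hat K,\hat X]\big)=\tr\big([S,\hat K]\hat X\big)=0,
\]
since $[S,\hat K]\in\fg_+$.

By (CL), the elements of $\fg$ are upper triangular in a common complex basis. The matrices $\hat K$ and $\hat X$ have square zero, so they are strictly upper triangular in that basis. As $\hat K\hat X=\operatorname{diag}(KX,0)$, all sufficiently long products of matrices $KX$ vanish. The spans of the ranges of the products of length $0,1,2,\ldots$ therefore decrease strictly in $\R^n$ until they reach $0$, which takes at most $n$ steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nil}]
We may assume $W\neq0$. Let the entries of $p:\R^n\to\R^m$ be a basis of $W$, and put $X(x):=dp(x)$. Because $p$ is quadratic, the set $\cX:=\{X(x):x\in\R^n\}$ is a vector space.

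Let $R\in\cN(W)$. Then $R=Kp$ for some matrix $K$, and
\begin{equation}\label{eq:syz}
X(x)Kp(x)=0\qquad\mbox{for all }x.
\end{equation}
Differentiating in the direction $y$ gives $X(y)Kp(x)+X(x)KX(x)y=0$. Since $X(y)v=X(v)y$ for every vector $v$, this says that
\begin{equation}\label{eq:closed}
X(x)KX(x)=-X(Kp(x))\in\cX .
\end{equation}
Differentiating once more, we obtain
\[
X(y)KX(x)+X(x)KX(y)=-X\big(KX(x)y\big).
\]
Take $y=Kp(x)$. The right-hand side is zero by~\eqref{eq:syz}, and the left-hand side equals $-2X(x)KX(x)KX(x)$ by~\eqref{eq:closed}. Hence $(KX(x))^3=0$, and so $\tr(KX(x))=0$. With~\eqref{eq:closed}, this shows that $K\in\cK$. Since $dR(y)=KX(y)$, the first statement follows from Lemma~\ref{lem:pair}.

For the second statement, composition with $L$ is a bijection of $W$, as $W$ is finite-dimensional. If $R\in\cN(W)$, then $\tilde R(x):=LR(L^{-1}x)$ has entries in $W$, and
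\[
\cL_{\tilde R}\psi=\big(\cL_R(\psi\circ L)\big)\circ L^{-1}=0\qquad\mbox{for }\psi\in W.
\]
Thus $L\,dR(y)L^{-1}=d\tilde R(Ly)\in\cJ(W)$. The same argument applies to $L^{-1}$.
\end{proof}

We can now construct the cascade.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:obs}, $g=B$ is constant, and $\cO$ is the direct sum of the affine functions and a space $W$ of quadratic forms. The entries of $Q$ belong to $W$. For $\psi\in W$, the three terms of
\[
\cL_f\psi=\cL_D\psi+\cL_{Ax}\psi+\cL_Q\psi\in\cO
\]
are homogeneous of degrees one, two and three. Also, $\cL_B\psi$ is both constant and linear. Therefore
\[
\cL_{Ax}\psi\in W,\qquad \cL_Q\psi=0,\qquad \cL_B\psi=0 .
\]
Thus $Q\in\cN(W)$, and $W$ is invariant under composition with $e^{tA}$. By Proposition~\ref{prop:nil}, all the matrices $e^{tA}dQ(y)e^{-tA}$ belong to $\cJ(W)$.

Since $V_{j-1}$ is $A$-invariant, definition~\eqref{eq:V} can be rewritten as
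\[
V_j=\sum_{t,y}e^{tA}dQ(y)e^{-tA}\,V_{j-1}.
\]
Proposition~\ref{prop:nil} then gives $V_n=0$.

By induction, the sequences $V_j$ and $U_j$ are non-increasing. If $U_j=U_{j+1}$, then $V_j=V_{j+1}$, the recursion is stationary from there on, and so $V_j=0$. Hence the $U_j$ decrease strictly until they vanish. By polarization, $U_1$ is the span of the values of $Q$, which has dimension $r$. It follows that $U_{r+1}=0$ and $V_{r+1}=0$.

The subspaces $V_0,\ldots,V_k$ satisfy~\eqref{eq:flag}, so $f$ is a cascade with $k$ blocks. If $F_0,\ldots,F_l$ also satisfy~\eqref{eq:flag}, then $V_j\subseteq F_j$ by induction, whence $l\geq k$.

It remains to place the control. For $\psi\in W$ we have $\cL_B(\psi\circ e^{tA})=0$, that is, $d\psi(y)e^{tA}B=0$ for all $y$ and $t$. Hence $dQ(y)$ vanishes on $Z:=\langle A\,|\,\R B\rangle$. Set $F_j:=V_j+Z$ for $j<k$, and $F_k:=0$. These subspaces satisfy the inclusions~\eqref{eq:flag}, and $F_{k-1}\neq0$. If $F_{j-1}=F_j$ for some $j<k$, applying the matrices $dQ(y)$ would give $U_j=U_{j+1}$ and so $V_j=0$, contrary to the choice of $k$. The $F_j$ thus define a cascade with $k$ blocks in which $B\in F_{k-1}$, as required.
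\end{proof}

We turn to the examples. The change of variables used for items 2 and 3 appears, for $n=4$, in~\cite[Example~4.3]{debondt}. There it is applied to a nonlinear vector field, and produces a quasi-translation of degree seven without linear first integrals. We apply it to a linear vector field.

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
For item 1, let $\Lambda$ be the exterior algebra of $\R^{k-1}$, and consider
\[
\dot\omega=v\wedge\omega,\qquad\dot v=0,\qquad(\omega,v)\in\Lambda\times\R^{k-1}.
\]
The derivative of $v\wedge\omega$ is $v\wedge v\wedge\omega=0$, so the system is balanced. For $j\geq1$, the recursion~\eqref{eq:V} gives $U_j=V_j=\Lambda^{\geq j}\times\{0\}$. Hence $r=\dim U_1=2^{k-1}-1$, and $V_{k-1}\neq0=V_k$.

For items 2 and 3, let $n\geq4$ and define $N$ by $Ne_i=ie_{i+1}$ for $i<n$ and $Ne_n=0$. Set
\[
q(z):=z_{n-2}z_n-z_{n-1}^2,\qquad q_1:=\cL_{Nz}q=(n-3)(z_{n-3}z_n-z_{n-2}z_{n-1}).
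\]
As $q$ does not depend on $z_1$, the map $x=z-q(z)e_1$ has inverse $z=x+q(x)e_1$. It transforms $\dot z=Nz$ into
\begin{equation}\label{eq:twisted}
\dot x=f(x):=Nx+q(x)e_2-q_1\big(x+q(x)e_1\big)e_1 .
\end{equation}
The quadratic parts $q$ and $q_1$ of the two nonlinear terms are linearly independent, so $r=2$. For $n\geq5$, the form $q_1$ does not depend on $z_1$, and $f$ is quadratic. For $n=4$, we obtain the cubic system
\[
\begin{cases}
\dot x_1=x_2x_3-x_4(x_1+x_2x_4-x_3^2)\\
\dot x_2=x_1+x_2x_4-x_3^2\\
\dot x_3=2x_2\\
\dot x_4=3x_3 .
\end{cases}
\]

Let $\mathcal I$ be the space of quadratic forms in $z$ that vanish on the trajectory $e^{tN}e_1=(1,t,\ldots,t^{n-1})$. It contains $q$ and is invariant under $\cL_{Nz}$. The sum of $\mathcal I$ and the affine functions of $z$ is thus invariant under differentiation along solutions. It contains the entries of $x$, and hence contains $\cO$. Every $\psi\in\mathcal I$ vanishes at $e_1$, so
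\[
\psi(z)=\psi(x)+q(x)\,d\psi(x)e_1
\]
has degree at most three in $x$. By Lemma~\ref{lem:obs}, \eqref{eq:twisted} is super-linearized by observables of degree at most three. In particular, it is balanced when $n=4$.

Let $V\neq0$ be invariant under all the matrices $df(y)$. It is invariant under $df(0)=N$, a single nilpotent Jordan block, so it contains $e_n$. It then contains $df(y)e_n$, whose first entry is a polynomial in $y$ with linear part $-(n-3)y_{n-3}$. Thus $V$ contains a vector with nonzero first entry. Such a vector is cyclic for $N$, so $V=\R^n$ and $f$ is indecomposable.
\end{proof}

For $n\geq5$, the quadratic part of~\eqref{eq:twisted} is strictly triangular. It is the linear part that closes the loop.

The next proof uses the fact that factors of first integrals of a quasi-translation are first integrals, and its examples are of the type found by Gordan and Noether; see~\cite[\S\S4--5]{debondt}.

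\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $P:=b_1p_1+b_2p_2$ and $g=B$. Let $W$ be the space of homogeneous elements of degree $d$ in $\cO$. Since $r=2$, the vectors $b_1,b_2$ are independent, so $p_1,p_2\in W$. For $\psi\in W$, the term $\cL_P\psi$ of $\cL_f\psi$ is homogeneous of degree $2d-1>d$. Lemma~\ref{lem:obs} therefore gives $\cL_P\psi=0$, $\cL_{Ax}\psi\in W$ and $\cL_B\psi=0$. In particular, each $p_i\circ e^{tA}$ is a first integral of both $P$ and $B$.

Since $\cL_PP=0$, the flow of $P$ is $x+sP(x)$. If a nonzero product of polynomials, evaluated at $x+sP(x)$, has degree zero in $s$, then so does each factor. The same holds for $x+sB$. Hence, for $\varphi\in\{a_1,a_2,h\}$, the polynomial $\varphi_t:=\varphi\circ e^{tA}$ is a first integral of $P$ and $B$. Dividing $\cL_P\varphi_t=0$ by $h$ gives
\[
a_1\cL_{b_1}\varphi_t+a_2\cL_{b_2}\varphi_t=0 .
\]
By coprimality, $a_2$ divides $\cL_{b_1}\varphi_t$. If $\deg\varphi\leq\deg a_2=d-\deg h$, this forces $\cL_{b_1}\varphi_t=0$, and then $\cL_{b_2}\varphi_t=0$. As $t$ is arbitrary, $\varphi$ is then invariant under translations by
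\[
V:=\langle A\,|\,\Span\{b_1,b_2,B\}\rangle .
\]
This applies to $a_1$ and $a_2$, and also to $h$ when $\deg h\leq d/2$. The $a_i$ are not constant, because $p_1,p_2$ are independent, so $V\neq\R^n$. Any linear coordinates in which $V=\{x_2'=0\}$ have the required properties.

For the last statement, let $d/2<e<d$ and $a:=d-e$. On $\R^4$, take $g=0$ and
\[
f=h\cdot(x_4^a,\,-x_3^a,\,0,\,0),\qquad h:=x_3^{e-a-1}(x_3^ax_1+x_4^ax_2).
\]
Then $\deg h=e$ and $\cL_ff=0$, so the system is balanced. If $f$ were a cascade, its Jacobians would be simultaneously strictly triangular, since it has no linear part. But $\tr\big(df(e_3)\,df(e_3+e_4)\big)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}]
The span of $1$ and the entries of all elements of $\Gamma$ is invariant under composition with $\Gamma$. It is the direct sum of the affine functions and a space $W$ of quadratic forms. Write $\gamma\in\Gamma$ as $c+Lx+Q(x)$. Then $L=d\gamma(0)$ is invertible and the entries of $Q$ lie in $W$.

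For $\psi\in W$, the quadratic and cubic parts of $\psi\circ\gamma$ are
\[
\psi(Lx)+d\psi(c)Q(x)\qquad\mbox{and}\qquad d\psi(Lx)Q(x).
\]
The first belongs to $W$, so $\psi\circ L\in W$. The second vanishes, so $R:=Q\circ L^{-1}\in\cN(W)$.

Set $F_0:=\R^n$ and $F_j:=\sum_{J\in\cJ(W)}JF_{j-1}$. These subspaces do not depend on $\gamma$. By Proposition~\ref{prop:nil}, they decrease to $0$ and are invariant under $L$. Hence $dQ(y)=dR(Ly)L$ maps $F_{j-1}$ into $F_j$, and coordinates adapted to the $F_j$ give the stated form.
\end{proof}

\section{Summary and outlook}

We have determined the degrees and numbers of visible observables for which balance rules out nonlinear feedback. In degree two it always does, and the recursion~\eqref{eq:V} produces a shortest cascade. This gives a test that uses only linear algebra: if the subspaces $V_j$ do not reach zero, the system has no super-linearization with quadratic observables. With cubic observables, the system may have no proper autonomous subsystem in any linear coordinates.

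We have not determined how many blocks a balanced quadratic system with at most $r$ visible observables can require. Theorems~\ref{th:main} and~\ref{th:sharp} place this number between $1+\lfloor\log_2(r+1)\rfloor$ and $r+1$, and it would be interesting to know whether its growth is logarithmic.

\end{document}
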